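\documentclass{article}

\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\run}{\textsc{Run}}
\def\be{\begin{equation}}
\def\ee{\end{equation}}

\title{\LARGE \bf Convergence of one-dimensional guided formations\\ using coarse nearest-neighbor information\\ is undecidable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A platoon can be guided to a prescribed shape by telling each agent only whether its two adjacent gaps are too long or too short. This paper asks which control laws based on this information converge. The agents are kinematic points, and each selects its velocity from its own table of at most four rational numbers, on which no sign or monotonicity condition is imposed. It is shown that for every sufficiently large fixed number of agents, no algorithm decides convergence. This remains true when all but three agents use a linear combination of their two signs, with gains of either sign. One cannot even separate the laws under which all Krasowskii solutions reach the formation in finite time from those under which all solutions from some open set of initial conditions oscillate forever. The proof turns the platoon into a delay line that carries out an exact computation in its switching times.
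\end{abstract}

\section{Introduction} \label{se:intro}

A guidance system that serves many vehicles has to keep its messages short. De Persis, Liu and Cao \cite{DLC} showed that very short messages suffice on a line. In their scheme each agent receives at most four bits, which describe the gaps to its two neighbors, and moves with a velocity determined by these bits. They proved convergence to the equilibrium set under inequalities on the gains. For three agents with unit gains they also followed every trajectory, and found that only a thin set of initial positions can miss the desired distances.

Sign-based laws have since been designed for other graphs and dynamics \cite{JD} and for rigid formations in higher dimensions \cite{SGAC}. Related sufficient conditions come from the theory of sliding modes \cite{Utkin,HKB}. These results certify particular laws. A designer would like a test that says, of any proposed use of the four bits, whether the formation converges. There is reason to hope for one. A law is a list of $4n-4$ velocities, each gap interacts only with the two adjacent gaps, and smooth cooperative or competitive systems with this chain structure have very simple dynamics \cite{Smillie}.

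We prove that no such test exists, even for a fixed number of agents. From an input word of a universal Turing machine we compute a law, in which all but three agents use linear feedback of their two signs with gains of either sign. If the machine halts, every solution reaches the formation in finite time. Otherwise all solutions from an open set of initial conditions oscillate forever. The number of agents required is very large, and we do not estimate it.

Undecidability is known for systems with more freedom. For piecewise constant vector fields on arbitrary polyhedral partitions, reachability \cite{AMP} and stability \cite{PV} are undecidable. There the machine is written into the partition. Stability is undecidable for discrete-time saturated linear systems \cite{BBKT}, and Gamarnik and Katz \cite{GK} proved the same for the Skorokhod problem with a given initial state. In both, the dimension grows with the machine and the coupling is not restricted to a chain. Recently, stability problems for polynomial vector fields were shown to be undecidable in fixed dimension \cite{Korda,SLL}.

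In a guided formation the partition is fixed to be the orthants, and the coupling is fixed to be a path. This causes a specific difficulty. A gap stores a number only while its error is nonzero. During that time its sign is constant, so no information passes through it. Registers therefore cannot be wired to one another or to a common clock in the usual way. We instead let sign changes sweep along the platoon. Each sweep moves the stored numbers by one place, and its duration reports their sum to the last agents. The platoon then evaluates one scalar recurrence with constant coefficients, and we show that such a recurrence can carry the whole computation.

Several ingredients are borrowed. The recursive device that controls a machine from all of its configurations is due to Hooper \cite{Hooper}, and its use for stability questions to Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}. The coding of stacks by real numbers is standard \cite{Moore}. Folding a network into a single delayed neuron appears in \cite{Stelzer}, with externally modulated weights. Our sweeps resemble those of the asynchronous pipelines in \cite{Sutherland}.

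Section \ref{se:formulation} defines the laws and their solutions. Section \ref{se:analysis} constructs the recurrence and the formation that evaluates it, and proves the main result, Theorem \ref{th:main}. Section \ref{se:conclusion} lists what remains open.

\section{Problem formulation} \label{se:formulation}

Consider $n$ agents with positions $x_i\in\R$. In the desired formation $x_{i+1}-x_i=d_i>0$. The spacing errors and their signs are
\[
e_i=x_i-x_{i+1}+d_i,\qquad s_i=\sgn(e_i)\in\{-1,+1\},\qquad i=1,\ldots,n-1 .
\]
A \emph{law} is a list of tables $v_1,\ldots,v_n$, according to which the agents move:
\be\label{law}
\dot x_1=v_1(s_1),\qquad \dot x_i=v_i(s_{i-1},s_i)\ \ (1<i<n),\qquad \dot x_n=v_n(s_{n-1}).
\ee
A table is \emph{linear} if $v_i=a_is_{i-1}-k_is_i$, with the missing term omitted for $i=1,n$.

In \cite{DLC} each gap $z_i=x_i-x_{i+1}$ is reported through the bits $\sgn(z_i)$ and $\sgn(|z_i|-d_i)$. While the agents keep their order, the first bit is constant, and the product of the two equals $s_i$ whenever $e_i\ne0$. Thus (\ref{law}) is the most general memoryless use of those bits near the desired formation. The law of \cite{DLC} has linear tables with $a_i=1$ and $k_i>0$.

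The errors obey $\dot e=f(s)$ with $f_i=v_i-v_{i+1}$. By a solution we mean a Krasowskii solution, that is, an absolutely continuous function with
\be\label{incl}
\dot e\in\mathrm{co}\,\{f(s):\ s_i=\sgn(e_i)\mbox{ whenever }e_i\neq0\}
\ee
almost everywhere. Filippov solutions are the same here. We use three standard facts \cite{Filippov}.
\begin{itemize}
\item Solutions exist on $[0,\infty)$ from every initial state and have bounded speed. The weights of the convex combination in (\ref{incl}) can be chosen measurable in time.
\item If the tables converge and the initial states are bounded, a subsequence of the solutions converges locally uniformly to a solution for the limit tables.
\item If $e(t)$ is a solution, so is $\kappa e(t/\kappa)$ for every $\kappa>0$.
\end{itemize}
Our question is whether convergence of $e$ to zero can be decided from rational tables. Throughout, $U$ is a fixed Turing machine for which halting on an input word $\omega$ is undecidable, and $a_+=\max\{a,0\}$.

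\section{Convergence analysis} \label{se:analysis}

We first encode halting in a scalar recurrence. We then introduce a chain of gaps, locate its nonconvergent solutions, and show that they obey the recurrence. Finally we realize the chain by a law (\ref{law}).

\subsection{A scalar recurrence}

Given coefficients $h_1,\ldots,h_{L+1}$ and a nonnegative sequence $(\xi_k)$, put
\[
\alpha_k=\Big(\sum_{l=1}^{L+1}h_l\,\xi_{k-l}\Big)_+ .
\]
The sequence is \emph{exact} at $k$ if $\xi_k=\alpha_k$. The formation will truncate large terms, so we also call the sequence \emph{admissible} at $k$ if
\be\label{adm}
\min\Big\{\alpha_k,\ \tfrac12\max_{1\le l\le L+1}\xi_{k-l}\Big\}\le\xi_k\le\alpha_k .
\ee

\begin{proposition}\label{pr:rec}
There are fixed integers $P$ and $L=4P$ such that one can compute from $\omega$ rational numbers $h_2,\ldots,h_L$ and $K>0$ with the following properties, for any choice of $h_1,h_{L+1}\le-K$.
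\begin{itemize}
\item[(i)] If $U$ halts on $\omega$, every sequence that is admissible at all large $k$ tends to zero.
\item[(ii)] Otherwise there is a sequence $(\bar\xi_k)_{k\ge-L}$ in $[0,1]$, exact for $k\ge1$, with the following property. Let $(\xi_k)_{k\ge0}$ be sufficiently close to $\bar\xi$ for $0\le k\le L$ and exact for $k>L$. Then $\xi_k\le2$ for all $k$, and any $P$ consecutive terms include one that is at least $1/2$.
\end{itemize}
\end{proposition}

For the proof we need a version of Hooper's theorem with a fixed number of instructions. A box is a product of closed intervals, which may be single points. An orbit of a partial map is infinite if it never leaves the domain.

\begin{lemma}\label{le:box}
One can compute from $\omega$ pairwise disjoint rational boxes $Q_j\subset[0,\frac12]^7$, whose number does not depend on $\omega$, and a map $F:\bigcup_jQ_j\to[0,\frac12]^7$ that is rational affine on each box, with the following properties. If $U$ halts on $\omega$, then $F$ has no infinite orbit. Otherwise $F$ has an infinite orbit $\zeta^0,\zeta^1,\ldots$ such that $F$ is defined and constant on a neighborhood of $\zeta^5$.
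\end{lemma}

\textit{Proof:} We use a deterministic machine with a finite control and six stacks, each holding an infinite word. An instruction replaces specified words on top of the stacks by other specified words and changes the control state. The machine stops if no instruction applies.

Two work stacks hold a configuration of $U$, including its state, above bottom markers that $U$ never passes. A step of $U$ pushes the name of the rule used on a third stack, so that the step can be undone. An attempt to step from a halting configuration stops the machine. A fourth stack holds return addresses. The last two stacks, $T_0$ and $T_1$, hold tokens and separators. The machine executes the following procedure $\run(a)$. The bit $a$ is kept in the control and is flipped at each call and each return.
\begin{enumerate}
\item If there is no token on top of $T_a$, return.
\item Pop that token and push a separator on $T_{1-a}$. Push the initial configuration of $U$ for $\omega$, markers included, on the work stacks.
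\item While a token is on top of $T_a$: move it to $T_{1-a}$, make a step of $U$, and call $\run(1-a)$.
\item While a token is on top of $T_{1-a}$: call $\run(1-a)$, move the token to $T_a$, and undo a step of $U$.
\item Pop the initial configuration and the separator, push a token on $T_a$, and return.
\end{enumerate}
Pushing and popping the initial configuration are single instructions. Hence the number of instructions is independent of $\omega$.

The \emph{budget} of a call is the number of consecutive tokens on top of $T_a$. A call makes subcalls only with finite, strictly smaller budgets. By induction, a call with finite budget either returns with all stacks restored, or stops the machine because $U$ halts on $\omega$. If $U$ does not halt, a call with all stacks filled with tokens therefore stays in line 3 forever. We call this the start configuration.

Suppose that the $N$th step of $U$ on $\omega$ cannot be made. Then every call with budget greater than $N$ stops the machine. Assume that some configuration, not necessarily a reachable one, has an infinite run. Each call made during this run has budget at most $N$ and returns with the stacks restored. The budgets of successive calls increase in line 3 and decrease in line 4, so these loops terminate. Hence the initially active invocation returns, the invocation thereby resumed also returns, and so on indefinitely.

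Let $m_i$ be the number of tokens on top of $T_a$ at the $i$th of these returns, where $a$ belongs to the returning invocation. The resumed invocation moves all these tokens in line 4 and adds one in line 5, so $m_{i+1}\ge m_i+1$. Once $m_i\ge N+2$, it makes a call in line 4 with budget greater than $N$. This is a contradiction, so every run is finite.

Number the stack symbols $0,\ldots,g-1$, the token being $0$. Let $\phi_a(y)=(y+2a)/(2g-1)$, and let $\phi_w$ be the composition of these maps along a word $w$. The intervals $\phi_a[0,1]$ are disjoint. Code the control states by distinct rationals in $[0,1]$. To an instruction that replaces $w_1,\ldots,w_6$ by $w_1',\ldots,w_6'$ in state $q$ we assign the box $\{q\}\times\prod_i\phi_{w_i}[0,1]$. On it we set the new state and apply $\phi_{w_i'}\circ\phi_{w_i}^{-1}$ to the $i$th stack coordinate. Determinism makes these boxes disjoint.

Every $y\in[0,1]$ determines a longest word, finite or infinite, all of whose prefixes $w$ satisfy $y\in\phi_w[0,1]$. After extending finite words arbitrarily, an infinite orbit gives an infinite run. Conversely, the orbit of the code of the start configuration follows its run.

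Finally, scale this map into $[0,\frac14]^7$ and add six disjoint nondegenerate cubes in $(\frac14,\frac12]^7$, with centers $\zeta^0,\ldots,\zeta^5$. Map each cube to the next center, and the last to the code of the start configuration. \hfill$\square$

\medskip

\textit{Proof of Proposition \ref{pr:rec}:} \emph{Step 1: a network.} At each step, a neuron takes the positive part of its input, which is a linear form in the values at the previous step. Write $F(\zeta)=S_j\zeta+o_j$ on $Q_j=\prod_l[a_{jl},a'_{jl}]$. Choose a rational $\Lambda$ that exceeds the absolute values of all entries of the $S_j$, and such that distinct boxes have $\ell_1$-distance at least $2/\Lambda$. There are three layers, connected cyclically. Layer 0 contains a neuron $u$ and a vector $\zeta$ of seven neurons.
\begin{itemize}
\item Layer 1 contains $u'$ and $\zeta'$, with inputs $u/2$ and $\zeta/2$. For each $j$ it also contains fourteen neurons with inputs $(a_{jl}u-\zeta_l)/2$ and $(\zeta_l-a'_{jl}u)/2$. Denote the sum of these fourteen by $E_j$.
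\item Layer 2 contains $I_j$, with input $u'-\Lambda E_j$, and a vector $G_j$, with input $S_j\zeta'+o_ju'-2\Lambda E_j\mathbf 1$.
\item The inputs of $u$ and $\zeta$ are $2\sum_jI_j$ and $2\sum_jG_j$.
\end{itemize}
Give each neuron of layer 0 a \emph{twin} with the same outgoing weights. Let $\Gamma\ge2$ be the sum of all positive weights so far. The input of a twin is $-2\Gamma$ times the input of its original. This adds no positive weight, and the twins vanish after one step. Their purpose will appear in Step 3. Let $W_{ij}$ be the weight from neuron $j$ to neuron $i$. The number $m$ of neurons is independent of $\omega$, and we give $u$ the index $m$.

Suppose that layer 0 holds $(u,\zeta)$ and the twins vanish. One step later, every value in layer 1 is at most half the largest value that was in layer 0, and $E_j$ is the $\ell_1$-distance from $\zeta'$ to $u'Q_j$. Hence at most one $I_j$ becomes positive, and $I_j\le u/2$. Each component of $S_j\zeta'+o_ju'$ is at most $u'/2+\Lambda E_j$, so each component of $G_j$ is at most $I_j/2$. After three steps layer 0 therefore holds $(u^+,\zeta^+)$ with
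\be\label{net}
u^+\le u,\qquad \zeta^+_l\le u/2 .
\ee
For $u>0$, equality $u^+=u$ holds exactly when $\zeta/u$ lies in the domain of $F$. In that case $\zeta^+=uF(\zeta/u)$.

\emph{Step 2: the coefficients.} Put $\tau_j=10^j$, $P=10^{m+1}$, $L=4P$ and $K=\Gamma^{13}$. Call two integers \emph{compatible} if their difference is congruent modulo $P$ to some $\tau_i-\tau_j$, possibly with $i=j$. For $2\le l\le L$ define
\[
h_l=\left\{\begin{array}{ll}
W_{ij} & \mbox{if } l=P+\tau_i-\tau_j,\ i\ne j,\\
-K & \mbox{if $l$ is not compatible with } 0,\\
0 & \mbox{otherwise.}
\end{array}\right.
\]
The delays $1$ and $L+1$ are not compatible with $0$. Thus $h_l\le-K$ for every incompatible delay $l\le L+1$.

A \emph{direct frame} is a set $\{a+tP+\tau_j:t\in\mathbb Z,\ 1\le j\le m\}$. A \emph{mirrored frame} is the same with $-\tau_j$. We regard the element indexed by $(t,j)$ as neuron $j$ at step $t$. Suppose that $k$ belongs to a frame, and that those of the preceding $L+1$ terms which lie off the frame vanish. Then $\alpha_k$ is the value prescribed by the network $W$ if the frame is direct, and by the transposed network $W^T$ if it is mirrored.

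We claim that \emph{three pairwise compatible integers with distinct residues lie in a frame, and this frame consists of all integers compatible with the three}. Note that $\sum_jn_j\tau_j\equiv0$ and $\sum_j|n_j|\le9$ force all $n_j=0$. Hence two distinct nonzero residues $\tau_i-\tau_j$ and $\tau_{i'}-\tau_{j'}$ are compatible only if $j=j'$ or $i=i'$. Applied to the differences from one of the three integers, this gives a direct frame in the first case and a mirrored frame in the second.

In the direct case write the three residues as $a+\tau_{j_1}$, $a+\tau_{j_2}$, $a+\tau_{j_3}$. A fourth residue compatible with them has the form $a+\tau_{j_1}+\tau_i-\tau_j$ with $i\ne j$. Unless $j=j_1$, it would need both $i=j_2$ and $i=j_3$. So it lies in the frame. The mirrored case is symmetric, and the claim follows.

\emph{Step 3: proof of (i).} Let $\mathcal K$ be the compact set of sequences $(\xi_k)_{k\le0}$ in $[0,1]$ that are admissible at every $k\le0$. It suffices to show $\mathcal K=\{0\}$. Indeed, compactness and homogeneity then give an $S$ such that every eventually admissible sequence satisfies $\xi_k\le\frac12\max_{0\le l\le S}\xi_{k-l}$ for large $k$. Such a sequence tends to zero.

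Suppose $\mathcal K\neq\{0\}$. By dividing a member by its supremum, shifting it and passing to a limit, we obtain a member with $\xi_0=1$. Consider any $k$ with $\xi_k=1$.

Every positive term has a predecessor, at a delay with positive coefficient, that is at least $1/\Gamma$ times as large. So there are $k=k_0>k_1>\cdots>k_{12}$ with $\xi_{k_i}\ge\Gamma^{-i}$, whose successive differences are such delays. These delays lie in $[0.9P,1.1P]$. Any three consecutive $k_i$ have distinct residues, since $W_{ij}$ and $W_{ji}$ are never both nonzero.

If a time follows $k_i$ by at most $L+1$ and is incompatible with $k_i$, its term is at most $(\Gamma-K\Gamma^{-12})_+=0$. Therefore $k_{12},k_{11},k_{10}$ are pairwise compatible. By the claim, $\xi$ vanishes off their frame on $(k_{10},k_9]$. Then $k_{11},k_{10},k_9$ determine the same frame, and we continue up to $k_0$. Thus $\xi$ vanishes off a single frame on $(k-9P,k]$. At the frame times in $[k-4P,k]$, the numbers $\alpha$ are consequently given by $W$ or by $W^T$.

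The frame cannot be mirrored. In the transposed network, a neuron of layer 0 and its twin have the same $\alpha$. Since $\alpha$ is at most $\Gamma$ times the maximum in (\ref{adm}), the twin has value at least $\alpha/(2\Gamma)$. The original has value at most $\alpha$. Each neuron of layer 2 therefore receives an input of at most $2\alpha-4\Gamma\cdot\alpha/(2\Gamma)=0$. But $k_0,k_1,k_2$ belong to three different layers and carry positive values.

So the frame is direct. The inputs of layers 1 and 2 are at most half of a value occurring among the preceding $L+1$ terms, so (\ref{adm}) makes them exact. By Step 1 the only neuron that can have value $1$ is $u$. Hence $k$ is a time of $u$, which determines the frame. By (\ref{net}), $\xi_{k-3P}=1$, and the vector $\zeta$ at that earlier step lies in the domain of $F$. The components of $F(\zeta)$ are at most $\frac12\xi_{k-3P}$. So they too are evaluated exactly, and they appear in the step that contains $k$.

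Applying this to $k=0,-3P,-6P,\ldots$ gives arbitrarily long orbits of $F$. As $F$ is continuous on a compact domain, it has an infinite orbit. This contradicts Lemma \ref{le:box}.

\emph{Step 4: proof of (ii).} Take the direct frame with $a=-L$. Let layer 0 hold $(1,\zeta^j)$ at the steps $3j-2$, $3j-1$, $3j$, with zero twins, and compute layers 1 and 2 from it. Let $\bar\xi$ list these values from step $0$ on, with zeros off the frame.

Suppose that the terms of a sequence so far are at most $2$, and that each completed step has three neurons of value at least $1/4$. A time off the frame is incompatible with one of these three, so there $\alpha\le(2\Gamma-K/4)_+=0$. In $\bar\xi$ the neurons $u$, $u'$ and one $I_j$ are at least $1/2$ at every step. Hence $\bar\xi$ is exact for $k\ge1$.

Now let $\xi$ be as in (ii). By continuity it is close to $\bar\xi$ through step $18$, and up to then it vanishes off the frame for $k>L$. From step $12$ on it therefore follows the network. At the steps $13$, $14$, $15$, layer 0 holds pairs $(u,\zeta)$ with $u$ near $1$ and $\zeta/u$ near $\zeta^5$. Every three steps, such a pair is succeeded by $u\cdot(1,\zeta^6)$, $u\cdot(1,\zeta^7)$, and so on. The bounds $2$ and $1/4$ persist, so by induction this continues forever. The values of $u$ provide the required term in each period. \hfill$\square$

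\subsection{A chain of gaps and its nonconvergent solutions}

Put $M=2L$. We consider the variables $p,y_0,y_1,\ldots,y_M,X,Y$, which will be multiples of consecutive spacing errors. Their bits $b_p,b_0,\ldots,b_M,b_X,b_Y$ equal $1$ for a positive value and $0$ for a negative value. The equations are
\be\label{chain}
\begin{array}{rcl}
\dot p&=&-(2b_0-1)-\mu(2b_p-1),\\
\dot y_0&=&(2b_p-1)+\beta_0(b_0-b_1),\\
\dot y_i&=&(b_{i-1}-b_i)+\beta_i(b_i-b_{i+1}),\qquad 1\le i<M,\\
\dot y_M&=&(b_{M-1}-b_M)-\beta_M(1-b_M)b_X ,
\end{array}
\ee
and $(\dot X,\dot Y)$ is given by
\be\label{amp}
\begin{array}{c|cccc}
(b_X,b_Y)&(1,1)&(1,0)&(0,1)&(0,0)\\ \hline
b_M=1&(-3,-16)&(1,16)&(21,-40)&(21,-4)\\
b_M=0&(-2-\eta,-16)&(2-\eta,16)&(-r,-40)&(-r,-4)
\end{array}
\ee
Here $\theta=(1-\mu)/(1+\mu)$ and $r=14\theta-7$. We call $(p,y_0)$ the \emph{clock}, $y_1,\ldots,y_M$ the \emph{line}, and $(X,Y)$ the \emph{amplifier}. The \emph{nominal} parameters are
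\[
\mu=\eta=\beta_0=\beta_M=0,\qquad \beta_i=\frac{i}{i+1}\quad(1\le i<M).
\]

Solutions are defined as in (\ref{incl}). Along a solution, $b_i\in[0,1]$ denotes the average of the bit under the weights of the convex combination. Any affine identity or inequality between rates and bits that holds for all allowed bit vectors also holds for the averages. Statements about rates and bits are meant almost everywhere.

For $0<\nu<1/100$ define the open cone
\[
\mathcal O_\nu=\{\,0<y_0<\nu p,\quad |y_i|<\nu p\ \ (1\le i\le M),\quad |X|,|Y|<60p\,\}.
\]

\begin{lemma}\label{le:cone}
Given $\nu$, if the parameters are close enough to the nominal ones, then every solution of (\ref{chain}), (\ref{amp}) that is bounded away from the origin visits $\mathcal O_\nu$.
\end{lemma}

\textit{Proof:} Otherwise take counterexamples whose parameters tend to the nominal ones. Shift and rescale each so that its norm is $1$ initially and at least $1/2$ always. A limit is a nominal solution that is bounded away from the origin and avoids $\mathcal O_\nu$. We show that no such solution exists.

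For the nominal clock, $R=|p|+|y_0|$ is constant. If $R>0$, the clock runs periodically around the corresponding square.

For the line, put $w_{M+1}=0$ and $w_i=y_i-\beta_iw_{i+1}$ for $i=M,\ldots,1$. Then $\dot w_i=b_{i-1}-b_i$. Whenever $|w_i|>|w_{i+1}|$, the variable $y_i$ has the sign of $w_i$, so $|w_i|$ does not increase. Hence all $w_i$ are bounded. The identity
\be\label{avg}
\frac{d}{dt}\Big(\frac p2+w_1+\cdots+w_i\Big)=\frac12-b_i
\ee
shows that $b_i$ has time average $1/2$. Suppose that eventually $|w_{i+1}|\le\delta$. Then $|w_i|$ cannot stay above $\delta$, since $b_i$ would be constantly $0$ or $1$. Once $|w_i|\le\delta$, it remains so. By downward induction the line tends to zero.

Fix $R'>R$. By (\ref{avg}), the integral of $b_M-\frac12$ over any sufficiently late interval is at most $R'$ in absolute value. Also $\dot Y\le-16$ when $Y>0$, so eventually $Y\le0$. From then on we have three estimates.
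\begin{itemize}
\item While $X<0$, we have $\dot X=7+28(b_M-\frac12)$. So each interval with $X<0$ is finite, and eventually $X\ge-28R'$.
\item While $Y<0$, we have $\dot X+\dot Y\ge3+28(b_M-\frac12)$. If $X$ becomes positive in such an interval, it stays positive and $Y$ rises at rate $16$ to zero. So each interval with $Y<0$ is finite. In late intervals $Y\ge X+Y\ge-56R'$ as long as $X\le0$. Hence eventually $Y\ge-56R'$.
\item While $X>0$, the positive quantity $8X-Y$ has derivative $-8b_M$. So each interval with $X>0$ is finite, and eventually $X\le7R'$.
\end{itemize}
Thus the upper limits of $|X|$ and $|Y|$ are at most $56R$. The solution tends to zero if $R=0$, and it visits $\mathcal O_\nu$ if $R>0$. \hfill$\square$

\subsection{Trajectory based analysis}

Solutions that visit $\mathcal O_\nu$ can be computed exactly. Put
\[
c_l=\beta_M\beta_{M-1}\cdots\beta_{M-l},\qquad 0\le l\le M,
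\]
and define $h_1,\ldots,h_{L+1}$ by
\be\label{taps}
\begin{array}{rcl}
\eta h_1&=&(1+\theta)c_0-c_1-\theta,\\
\eta h_{l+1}&=&(1+\theta)c_{2l}-\theta c_{2l-1}-c_{2l+1},\qquad 1\le l<L,\\
\eta h_{L+1}&=&-\theta(c_{M-1}+c_M).
\end{array}
\ee

\begin{proposition}\label{pr:traj}
There are $\nu,\epsilon_0>0$, depending only on $M$, with the following property. Let $\mu,\eta,\beta_0,\ldots,\beta_M$ be positive and within $\epsilon_0$ of their nominal values. Along any solution from $\mathcal O_\nu$, the variable $y_0$ has successive zeros $t_0<t_1<\cdots$. Put $\rho_j=|p(t_j)|/(1+\mu)$. There is a nonnegative sequence $(\xi_k)$ such that, for all large $k$, it is admissible for the coefficients (\ref{taps}) and
\be\label{rho}
\rho_{2k+2}=\theta^2(\rho_{2k}+c_M\xi_{k-L}).
\ee
For large $k$, the norm of the state on $[t_{2k},t_{2k+2}]$ lies between two fixed positive multiples of $\rho_{2k}$.
\end{proposition}

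\textit{Proof:} Away from $p=y_0=0$ the clock crosses both axes transversally. So the zeros $t_j$ exist, with $y_0$ falling at even $j$ and rising at odd $j$. Both $\rho_{j+1}/\rho_j$ and $(t_{j+1}-t_j)/(2\rho_j)$ equal $1+O(\epsilon_0)$. For small $\epsilon_0$, the amplitude $\rho_j$ thus varies by less than one percent over any prescribed number of periods.

\emph{(i) The line.} Let $1\le i\le M$. On an interval where $b_{i-1}=1$, (\ref{chain}) gives $\dot y_i\ge(1-\beta_i)(1-b_i)$. Hence $y_i$ is nondecreasing, and it becomes nonnegative within time $|y_i|/(1-\beta_i)$. From then on $b_i=1$. This holds even where $y_i=0$, because $\dot y_i=0$ almost everywhere on that set. Symmetrically, $b_{i-1}=0$ gives $\dot y_i\le-(1-\beta_i)b_i$, so $b_i=0$ as soon as $y_i\le0$.

Starting from $\mathcal O_\nu$, the bits $b_1,\ldots,b_M$ therefore all become $1$ within time $O(\nu\rho_0)$, after which the line is at rest. At time $t_0$ the $y_i$ are nonnegative and of size $O(\nu\rho_0)$. Here and below, constants depend only on $M$.

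The switch of $b_0$ at $t_j$ now starts a \emph{sweep}, in which $b_1,\ldots,b_M$ switch in order. Let $\ell_i^j\ge0$ be the lag between the switches of $b_{i-1}$ and $b_i$, and let $D_j=\sum_i\ell_i^j$. For $i<M$, the variable $y_i$ runs to zero at unit speed during its own lag. It then acquires the new sign at speed $\beta_i$ during the next lag, and it rests until the next sweep. Consequently
\be\label{shift}
\ell_i^{j+1}=\beta_i\,\ell_{i+1}^j,\qquad 1\le i<M .
\ee

The $k$th \emph{low phase} is the interval between the switches of $b_M$ in sweeps $2k$ and $2k+1$. The $k$th \emph{high phase} is the interval between its switches in sweeps $2k+1$ and $2k+2$. Denote their lengths by $B_k$ and $A_k$, and let $\xi_k\in[0,B_k]$ be the integral of $b_X$ over the low phase. In that phase $\dot y_M=b_{M-1}-\beta_Mb_X$, and $y_M$ vanishes at both ends. In the high phase $y_M$ stays at zero. Hence
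\be\label{emit}
\ell_M^{2k+1}=\beta_M\xi_k,\qquad \ell_M^{2k+2}=0 .
\ee

This description requires each sweep to end before the next begins. We verify by induction that $D_j\le\rho_j/100$. By (\ref{shift}) and (\ref{emit}), a lag either descends from the initial contents of the line, and then $j<M$, or is at most $\beta_M$ times the length of a low phase that ended in one of the last $M$ sweeps. In the first case it is $O(\nu\rho_j)$, and in the second it is $O(\epsilon_0\rho_j)$. The induction therefore closes for small $\nu$ and $\epsilon_0$.

\emph{(ii) The clock.} After $t_j$, the variable $p$ needs time $\rho_j$ to reach zero. By then the sweep is over and $|y_0|=\rho_j+\beta_0\ell_1^j$. Next $y_0$ returns to zero at unit speed, while $|p|$ grows at rate $1-\mu$. Writing $H_j=t_{j+1}-t_j$, we get
\be\label{clock}
H_j=2\rho_j+\beta_0\ell_1^j,\qquad \rho_{j+1}=\theta(\rho_j+\beta_0\ell_1^j),
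\ee
\be\label{widths}
B_k=H_{2k}+D_{2k+1}-D_{2k},\qquad A_k=H_{2k+1}+D_{2k+2}-D_{2k+1}.
\ee
In particular $A_k$ and $B_k$ lie in $[1.9\rho_{2k},2.1\rho_{2k}]$.

\emph{(iii) The amplifier.} The half-plane $Y\le0$ is invariant. Suppose that the $k$th low phase starts at a point $(X_k,0)$ of the ray $\mathcal R=\{X\ge0,\ Y=0\}$.

While $X>0$, the solution slides on $Y=0$ with $b_Y=\frac12$ and $\dot X=-\eta$. It leaves the origin immediately and in only one way. Indeed, $8X-Y$ has negative derivative for all four vectors in the second row of (\ref{amp}). Together with $Y\le0$ this forces $X<0$, and then $Y<0$. Thus
\be\label{xi}
\xi_k=\min\{X_k/\eta,\ B_k\}.
\ee
If $B'=B_k-\xi_k$ is positive, the low phase ends at $(-rB',-4B')$.

In the high phase, $X$ then reaches zero after time $\sigma_1=rB'/21$ and crosses it transversally. After a further time $\sigma_2=(B'+\sigma_1)/4$ the solution is at $(\sigma_2,0)$. There is enough time for this, since $\sigma_1+\sigma_2\le\frac23B_k<A_k$. The solution next slides along $\mathcal R$ with $\dot X=-1$.

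If it reaches the origin, it stays there for the rest of the high phase. To see this, note that $X$ cannot become negative. If $Y$ were negative on an interval, then $\dot X\ge1$, so $X>0$ and $\dot Y=16$ there. This is impossible for an interval that starts at $Y=0$. So $Y=0$, and then $X$ cannot become positive either.

Since $\sigma_1+2\sigma_2=(r/14+1/2)B'=\theta B'$, in all cases the high phase ends on $\mathcal R$, at
\be\label{Xk}
X_{k+1}=\big((X_k-\eta\xi_k)+\theta(B_k-\xi_k)-A_k\big)_+ .
\ee

The ray is reached within a bounded number of periods. Initially $|X|$ and $|Y|$ are $O(\rho_0)$, and $Y\le0$ holds after time $O(\rho_0)$. As long as $X$ is negative throughout the interior of each high phase, it gains at least $21A_k-7B_k>25\rho_{2k}$ per period. So $X\ge0$ soon holds inside a high phase. Then either $Y=0$, or $X$ is positive from that moment until $Y$ has risen to zero at rate $16$. The preceding description applies also from the middle of a phase, so all later low phases start on $\mathcal R$.

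By (\ref{xi}), one of $X_k-\eta\xi_k$ and $B_k-\xi_k$ vanishes. Hence $X_{k+1}\le\max\{X_k-A_k,\,B_k-A_k,\,0\}$. After a bounded number of further periods, $X_k\le A_k$ holds forever. The first bracket in (\ref{Xk}) can then be dropped, and
\be\label{step}
\xi_{k+1}=\min\big\{\eta^{-1}\big(\theta B_k-A_k-\theta\xi_k\big)_+,\ B_{k+1}\big\}.
\ee

\emph{(iv) The recurrence.} For $k\ge L$ the initial contents have left the line. Then (\ref{shift}) and (\ref{emit}) give $\beta_0\ell_1^{2k}=c_M\xi_{k-L}$, $\ell_1^{2k+1}=0$, and
\be\label{D}
D_{2k}=\sum_{l=1}^{L}c_{2l-1}\xi_{k-l},\qquad D_{2k+1}=\sum_{l=0}^{L-1}c_{2l}\xi_{k-l}.
\ee
Now (\ref{clock}) gives (\ref{rho}). In (\ref{widths}) the amplitude of the clock cancels:
\[
\theta B_k-A_k=-\theta c_M\xi_{k-L}+(1+\theta)D_{2k+1}-\theta D_{2k}-D_{2k+2}.
\]
Substituting (\ref{D}) and comparing with (\ref{taps}), we see that (\ref{step}) reads
\be\label{final}
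\xi_{k+1}=\min\{\alpha_{k+1},B_{k+1}\}.
\ee
For $1\le l\le L+1$ we have $\xi_{k-l}\le B_{k-l}\le2B_k$, so (\ref{final}) implies admissibility.

Finally, the clock alone has norm comparable to $\rho_{2k}$. The whole state is $O(\rho_{2k})$ at the start of the $k$th low phase, and speeds are bounded. This proves the last assertion. \hfill$\square$

\subsection{Undecidability of convergence}

We can now state and prove the main result.

\begin{theorem}\label{th:main}
There is an $n_0$ such that, for every $n\ge n_0$, one can compute from a word $\omega$ a law (\ref{law}) for $n$ agents with the following properties. Its tables are rational, and all but three of them are linear, with gains of unrestricted sign.
\begin{itemize}
\item[(a)] If $U$ halts on $\omega$, there is a $C$ such that every Krasowskii solution satisfies $\|e(t)\|\le C\|e(0)\|$ for all $t\ge0$, and $e(t)=0$ for all $t\ge C\|e(0)\|$.
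\item[(b)] If $U$ does not halt on $\omega$, there is a nonempty open cone of initial errors from which every Krasowskii solution is bounded and bounded away from zero, with $e_2$ changing sign infinitely often.
\end{itemize}
\end{theorem}

\textit{Proof:} \emph{Choice of parameters.} Take $\nu$ and $\epsilon_0$ from Proposition \ref{pr:traj}, and decrease $\epsilon_0$ so that Lemma \ref{le:cone} applies. Fix a positive rational $\epsilon<\min\{\epsilon_0,\nu,1/M\}$. With $h_2,\ldots,h_L$ from Proposition \ref{pr:rec}, put
\[
c_0=\epsilon,\qquad c_l=\epsilon\,\frac{M-l}{M}\ \ (l\mbox{ odd}),\qquad c_M=\epsilon\,c_{M-1},
\]
\[
c_{2l}=\frac{\theta c_{2l-1}+c_{2l+1}+\eta h_{l+1}}{1+\theta}\qquad(1\le l<L).
\]
These numbers determine $\beta_M=c_0$ and $\beta_{M-l}=c_l/c_{l-1}$. We have $\beta_0=\beta_M=\epsilon$, and the other $\beta_i$ are nominal when $\mu=\eta=0$.

Fix a rational $\mu\in(0,\epsilon_0)$ so small that, for $\eta=0$, those other $\beta_i$ are within $\epsilon_0/2$ of nominal, and
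\be\label{mu}
\theta^{2L}(3+c_M/2)\ge3 .
\ee
The numbers $\epsilon$ and $\mu$ do not depend on $\omega$, so they can be built into the algorithm. The middle line of (\ref{taps}) holds by construction. The right-hand sides of the other two lines are negative and independent of $\eta$. So we can compute a rational $\eta\in(0,\epsilon_0)$ for which $h_1,h_{L+1}\le-K$ and all parameters are within $\epsilon_0$ of nominal.

\emph{The law.} Put $n_0=M+5$, $J=r+21$, and
\[
\lambda_M=\frac{J+1-\eta}{\beta_M},\qquad \lambda_{i-1}=\frac{J-\lambda_i}{\beta_{i-1}}\quad(i=M,\ldots,1).
\]
No $\lambda_i$ vanishes, because $\lambda_M>MJ$ and $|\lambda_{i-1}|\ge|\lambda_i|-J$. We identify
\[
(e_1,\ldots,e_{M+4})=\big(\tfrac J2p,\ \lambda_0y_0,\ \ldots,\ \lambda_My_M,\ X,\ Y\big).
\]
Each bit then equals $(1\pm s_i)/2$ for the corresponding gap. Define
\[
\begin{array}{rcl}
v_1&=&(\lambda_0-\mu J/2)(2b_p-1),\\
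v_2&=&\lambda_0(2b_p-1)+J(b_0-\frac12),\\
v_{i+3}&=&J(b_i-\frac12)-\lambda_i\beta_i(b_i-b_{i+1}),\qquad 0\le i<M,\\
v_{M+3}&=&J(b_M-\frac12)+(J+1-\eta)(1-b_M)b_X,\\
v_{M+4}&=&J/2-21+20b_X+4b_Xb_Y,\\
v_{M+5}&=&J/2-17+36b_Y .
\end{array}
\]
Every table uses only the adjacent gaps, and all but the last three are linear. Subtracting consecutive tables, with $\lambda_i+\beta_{i-1}\lambda_{i-1}=J$, shows that $\dot e_i=v_i-v_{i+1}$ is exactly (\ref{chain}), (\ref{amp}). We treat $n=n_0$ first.

\emph{Proof of (a).} Suppose that some solution is bounded away from zero. By Lemma \ref{le:cone} and Proposition \ref{pr:traj}, it generates an eventually admissible sequence. This sequence tends to zero by Proposition \ref{pr:rec}(i). Since $\theta<1$, (\ref{rho}) gives $\rho_{2k}\to0$, a contradiction. Hence $\inf_{t\ge1}\|e(t)\|=0$ for every solution.

By compactness there is a $T$ such that every solution from the closed unit ball has norm less than $1/2$ at some time in $[1,T]$. Let $V$ bound the speed. By scaling, a solution that starts in the ball of radius $\kappa$ is in the ball of radius $\kappa/2$ at some time in $[\kappa,T\kappa]$. Until then its norm is at most $(1+VT)\kappa$. Repeating this with the same $\kappa$ gives that bound for all time. In particular, no solution leaves the origin. Repeating it with $\kappa$ halved each time shows that the origin is reached by time $2T\|e(0)\|$.

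\emph{Proof of (b).} Let $\bar\xi$ be as in Proposition \ref{pr:rec}(ii). Consider the state with $y_0=1$ and $p=1-\mu-5(1+\mu)$, so that $t_0=1$ and $\rho_0=5$. For $0\le l<M$, let $y_{M-l}=c_l\bar\xi_{-(l+1)/2}$ if $l$ is odd and $y_{M-l}=0$ if $l$ is even. Let $Y=0$ and $X=1+\sum_{i\ge1}y_i+\eta\bar\xi_0$.

The line is at rest, with entries in $[0,\nu]$, and the first low phase starts at $(\eta\bar\xi_0,0)$. The analysis in the proof of Proposition \ref{pr:traj} therefore applies from $t_0$ on. If we set $\xi_k=\bar\xi_k$ for $k<0$, then (\ref{D}) and (\ref{final}) hold from $k=0$. By (\ref{clock}) and (\ref{mu}), $\rho_{2k}\ge5\theta^{2L}>4$ for $k\le L$. So there is no truncation, and $\xi_k=\bar\xi_k$ for $0\le k\le L$.

Now take the open set of sufficiently near states that have $y_i>0$ for all $i$. From such a state $Y$ reaches zero almost at once. The formulas (\ref{shift})--(\ref{Xk}) then apply to every solution, and they are continuous in the initial data. Hence $\xi_0,\ldots,\xi_L$ are close to $\bar\xi_0,\ldots,\bar\xi_L$, and $\rho_{2L}>3$. For $k\ge L$, both (\ref{rho}) and (\ref{final}) hold.

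We show by induction that truncation never occurs. Until it does, the sequence is exact. So $\alpha_k\le2$, and any $P$ consecutive terms include one that is at least $1/2$. If $k\ge L$ and $\rho_{2k}\ge3$, the amplitude stays above $3\theta^{2P}>2$ for the next $P$ periods. The corresponding low phases are longer than $2$, so nothing is truncated. Moreover, (\ref{rho}) and (\ref{mu}) give
\[
\rho_{2(k+P)}\ge\theta^{2P}(3+c_M/2)\ge3 .
\]
Thus $\rho_{2k}>2$ for all $k$. The amplitudes are also bounded above, by (\ref{rho}). The solution is therefore bounded and bounded away from zero, and $y_0$ changes sign forever. Positive multiples of our open set form the required cone.

\emph{More agents.} For $n>n_0$, append agents with $v_i=a_is_{i-1}$, where $a_i\ge1+\max|v_{i-1}|$. They do not affect the first $n_0$ agents. Each new error decreases in absolute value at rate at least $1$ until it vanishes. Both (a) and (b) persist. \hfill$\square$

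\begin{corollary}
Fix $n\ge n_0$. For laws (\ref{law}) with rational tables, each of the following is undecidable: convergence of all solutions to the desired formation, convergence in finite time, convergence from almost every initial condition, and local asymptotic stability. None of them is equivalent to a finite Boolean combination of polynomial inequalities with integer coefficients in the table entries. Local asymptotic stability is also undecidable when the agents use the four bits of \cite{DLC}.
\end{corollary}

\textit{Proof:} Each property holds in case (a) and fails in case (b), while polynomial inequalities can be evaluated on rational data. Near the desired formation, the bits of \cite{DLC} give the same inclusion (\ref{incl}). By scaling, the oscillations in (b) occur in every neighborhood of that formation. \hfill$\square$

\medskip

We add three observations on the scope of the theorem.
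\begin{itemize}
\item It was noted in \cite{DLC} that Krasowskii's definition can admit more solutions than one would like. This is not the source of the undecidability. Both (a) and (b) concern every solution, so they hold for any narrower notion for which solutions exist.
\item Discarding a thin set of initial positions, as was done for three agents in \cite{DLC}, does not help. In case (b) the law fails on an open set.
\item The theorem concerns the class of all tables. It does not conflict with convergence results for subclasses, such as the positive gains of \cite{DLC}.
\end{itemize}

\section{Concluding remarks} \label{se:conclusion}

We have shown that, for a sufficiently large fixed number of agents, convergence of a one-dimensional formation is undecidable when each agent applies an arbitrary rational table to the signs of its two adjacent spacing errors. Every decidable sufficient condition for such laws therefore misses some that converge globally in finite time.

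Two agents in our construction use the product of their two signs, and a third uses a constant velocity offset. We do not know whether convergence is decidable when all tables are linear. The smallest number of agents for which the problem is undecidable is also unknown. Finally, the computation depends on exact values of the velocities, and the cost of deciding convergence with a prescribed tolerance on those values remains to be determined.

\begin{thebibliography}{99}

\bibitem{DLC} C. De Persis, H. Liu, and M. Cao. Control of one-dimensional guided formations using coarse information. arXiv:1004.1095, 2010.

\bibitem{JD} M. Jafarian and C. De Persis. Formation control using binary information. \emph{Automatica}, 53, 2015. arXiv:1304.4893.

\bibitem{SGAC} Z. Sun, H. Garcia de Marina, B. D. O. Anderson, and M. Cao. Quantization effects and convergence properties of rigid formation control systems with quantized distance measurements. arXiv:1808.04161, 2018.

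\bibitem{Utkin} V. I. Utkin. \emph{Sliding Modes in Control and Optimization}. Springer, 1992.

\bibitem{HKB} L. Hsu, E. Kaszkurewicz, and A. Bhaya. Matrix-theoretic conditions for the realizability of sliding manifolds. \emph{Systems \& Control Letters}, 40, 2000.

\bibitem{Smillie} J. Smillie. Competitive and cooperative tridiagonal systems of differential equations. \emph{SIAM Journal on Mathematical Analysis}, 15, 1984.

\bibitem{AMP} E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. \emph{Theoretical Computer Science}, 138, 1995.

\bibitem{PV} P. Prabhakar and M. Viswanathan. On the decidability of stability of hybrid systems. In \emph{Hybrid Systems: Computation and Control}, 2013.

\bibitem{BBKT} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. \emph{Journal of Computer and System Sciences}, 62, 2001.

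\bibitem{GK} D. Gamarnik and D. Katz. Stability of Skorokhod problem is undecidable. arXiv:1007.1694, 2010.

\bibitem{Korda} M. Korda. Lyapunov stability of polynomial vector fields is undecidable. arXiv:2609.22058, 2026.

\bibitem{SLL} I. O. Shevchenko, J. Liu, and X. Liu. Global asymptotic stability of homogeneous polynomial vector fields is undecidable. arXiv:2610.12434, 2026.

\bibitem{Hooper} P. K. Hooper. The undecidability of the Turing machine immortality problem. \emph{Journal of Symbolic Logic}, 31, 1966.

\bibitem{Moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters}, 64, 1990.

\bibitem{Stelzer} F. Stelzer, A. R\"ohm, R. Vicente, I. Fischer, and S. Yanchuk. Deep neural networks using a single neuron: folded-in-time architecture using feedback-modulated delay loops. \emph{Nature Communications}, 12, 2021.

\bibitem{Sutherland} I. E. Sutherland. Micropipelines. \emph{Communications of the ACM}, 32, 1989.

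\bibitem{Filippov} A. F. Filippov. \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\end{thebibliography}

\end{document}
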